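# Measuring Diversity: A Short Proof That the Axioms Are Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mironov and Prokhorenkova proved that a diversity measure can have monotonicity, uniqueness, and continuity at the same time. This paper gives a simpler proof, for any number of objects and without the triangle inequality. We assign weights to the objects, subtract pairwise overlaps from the total weight, and take the maximum. An optimal weighting never omits an object, and this one observation yields both monotonicity and uniqueness. Then, we give short proofs of the remaining claims about the two original examples, including NP-hardness, and correct the definition of one of them. Finally, as a separate addition, we show that a vector relaxation of the other example keeps the axioms and can be evaluated to any precision in polynomial time.

## 1 Introduction

Generated images, recommended items, and candidate molecules are often judged by how diverse they are. The score is usually computed from pairwise distances, and the common formulas can rank datasets in a counterintuitive way. For instance, the average distance may prefer a duplicate to a new object, while the minimum distance ignores everything except the closest pair.

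Mironov and Prokhorenkova (2025) proposed three axioms that rule out such behavior. Diversity must grow when distances grow (*monotonicity*), grow when a duplicate is replaced by a new object (*uniqueness*), and vary continuously with the distances (*continuity*). Each of the fourteen measures they survey violates at least one axiom. Their main theorem is that the three axioms can nevertheless hold together.

The difficulty is that an exact duplicate must be ignored, while an arbitrarily close neighbor must count. Known constructions for general distances handle this by examining sub-collections of every size or at every scale. We show that a single maximization over weights is enough. The proof rests on the fact that $\varepsilon^{1+d}$ equals $\varepsilon$ when $d=0$ and is $o(\varepsilon)$ as $\varepsilon\to0$ when $d>0$.

First, we state the axioms and review previous constructions. Then, in Section 3, we define our measure and prove the theorem in full. Finally, we compare the proofs and discuss computational complexity. The appendices support only this discussion and are not needed for the theorem.

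## 2 Axioms and Known Constructions

In this section, we fix the setup and describe how the theorem was proved before.

### 2.1 Formal Definitions

Let $D_n$ be the set of symmetric nonnegative $n\times n$ matrices $D=(d_{ij})$ with zero diagonal such that

$$d_{ij}=0\ \Longrightarrow\ d_{ik}=d_{jk}\ \text{ for all } k. \tag{1}$$

The triangle inequality is not assumed. We call $j$ a *copy* of $i$ if $d_{ij}=0$. In particular, each object is a copy of itself. A *diversity function* is a map $F\colon D_n\to\mathbb R$ that is invariant under renumbering the objects. Below, $A,B\in D_n$.

**Axiom 1 (Monotonicity).** If $A\ge B$ entrywise and $A\ne B$, then $F(A)>F(B)$.

**Axiom 2 (Uniqueness).** If $A$ and $B$ agree outside the first row and column, $b_{12}=0$, and $a_{1j}>0$ for all $j>1$, then $F(A)>F(B)$.

**Axiom 3 (Continuity).** $F$ is continuous on $D_n$.

These are the axioms of Mironov and Prokhorenkova (2025, Appendix A.1). Note that Axioms 1 and 2 apply no matter how many other duplicates are present.

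**Theorem 1 (Mironov and Prokhorenkova).** *For every $n$, there is a diversity function on $D_n$ satisfying Axioms 1–3.*

### 2.2 Constructions in Previous Works

Mironov and Prokhorenkova (2025) give two examples and show that both are NP-hard to compute. MultiDimVolume is $\sum_{k=2}^n m_k$, where $m_k$ is the largest product of pairwise distances in a $k$-element subset. IntegralMaxClique is $\int_0^\infty c_t\,dt$. Here $c_t$ is the sum of distances in a largest clique of the graph $\{ij: d_{ij}\ge t\}$, with ties broken in favor of the larger sum.

Dowden (2011) studies closely related axioms. Adapting a recursion of Weitzman (1992), he sets $F(S)=f(S)+\max_{x\in S}F(S\setminus\{x\})$, where $f(S)$ is, for example, the geometric mean of the distances in $S$. His Theorem 6 is stated for metrics, but its argument does not need the triangle inequality. This argument and the one for MultiDimVolume are the simplest earlier proofs of Theorem 1 that we know.

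Ban et al. (2026) measure the volume of a union of solids centered at the objects. They obtain the axioms and efficient algorithms, but only for Euclidean distances. Their proof of monotonicity uses a Gaussian comparison theorem, the Bernstein–Widder representation, and a strict Kneser–Poulsen theorem.

Leinster and Meckes (2016) maximize a similarity-based diversity over probability weights on the objects. For graphs, this type of optimization goes back to Motzkin and Straus (1965). We borrow from these works the idea of optimizing weights. As Leinster and Meckes observe, their optimal weights may discard an object altogether, and this is what the strict inequalities in Axioms 1 and 2 require us to prevent.

## 3 A Simple Measure with All Desirable Properties

In this section, we prove Theorem 1.

**NetCoverage.** For $D\in D_n$, define

$$\Phi_D(w)=\sum_i w_i-\sum_{i<j}\min(w_i,w_j)^{1+d_{ij}},\qquad F(D)=\max_{w\in[0,1/2]^n}\Phi_D(w).$$

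We call a maximizer $w$ *optimal for $D$*, and we call the subtracted terms *overlaps*. Informally, object $i$ covers a region of size $w_i$. For two copies, the overlap is the whole smaller region, and it shrinks as the objects move apart. Clearly, $F$ is invariant under renumbering.

**Lemma 2.** *If $w$ is optimal for $D$, then every object has a copy of positive weight.*

*Proof.* Suppose $i$ has none. Then $w_i=0$, and $d_{ij}>0$ whenever $w_j>0$. Raising $w_i$ to $\varepsilon$ increases $\Phi_D$ by at least $\varepsilon-\sum_{j:\,w_j>0}\varepsilon^{1+d_{ij}}$, which is positive for small $\varepsilon>0$. ∎

**Monotonicity.** Let $A\ge B$, and let $w$ be optimal for $B$. Since $m^{1+d}$ is strictly decreasing in $d$ for $0<m<1$, we have

$$F(B)=\Phi_B(w)\le\Phi_A(w)\le F(A).$$

Suppose both inequalities are equalities. The first gives $a_{ij}=b_{ij}$ whenever $w_i,w_j>0$. The second says that $w$ is optimal for $A$, so each $i$ has a copy $i'$ in $A$ with $w_{i'}>0$. As $B\le A$, it is also a copy in $B$. By (1), $a_{ij}=a_{i'j'}=b_{i'j'}=b_{ij}$ for all $i,j$, that is, $A=B$.

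**Uniqueness.** Let $A,B$ be as in Axiom 2, and let $w$ be optimal for $B$. Objects 1 and 2 are interchangeable in $B$, so assume $w_1\le w_2$. Their overlap is then $w_1$, so resetting $w_1$ to zero removes at least as much overlap as weight. Thus, we may assume $w_1=0$, which makes the distances from object 1 irrelevant. By Lemma 2, this $w$ is not optimal for $A$. Hence

$$F(B)=\Phi_B(w)=\Phi_A(w)<F(A).$$

**Continuity.** $F$ is the maximum of a jointly continuous function of $(D,w)$ over a fixed compact set of weights, so it is continuous.

This completes the proof of Theorem 1. ∎

## 4 Discussion

Let us explain what has been simplified. The earlier proofs for general distances are also elementary, but each has to track a hierarchy of sub-collections:

- For MultiDimVolume, one counts the distinct objects and identifies the last nonzero $m_k$. One then checks that no term decreases and finds a term that increases, with separate cases according to whether the count changes.
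- For Dowden's measure, one proves by simultaneous induction that a duplicate adds nothing and that a new object adds something. Monotonicity and continuity need further inductions.

The proof in Section 3 uses no sub-collections, counting, or induction. Both strict inequalities come from one step: take weights optimal for $B$ and evaluate them on $A$. This step also covers several distances increasing at once, including the case when groups of duplicates split.

**The original examples.** Beyond Theorem 1, Mironov and Prokhorenkova make claims about their two particular measures. One of these needs a correction: IntegralMaxClique, as defined, is not monotone, because a larger clique can have a smaller sum of distances. Appendix A gives a four-point example. The remedy is to let $c_t$ be the largest sum of distances over *all* cliques.

**Proposition 3.** *MultiDimVolume and the corrected IntegralMaxClique satisfy Axioms 1–3.*

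**Proposition 4.** *NetCoverage, MultiDimVolume, and both versions of IntegralMaxClique are NP-hard to compute.*

We prove these propositions in Appendices A and B. For MultiDimVolume, the original hardness proof expands the measure in a small parameter and decodes $n-1$ integers from one coefficient. In our reduction, it suffices to take the integer part of the measure.

**Efficient computation.** Mironov and Prokhorenkova also ask for a computationally feasible measure satisfying the axioms. Ban et al. (2026) list this question as open for unrestricted distances. Using vectors as weights gives the following answer, which we prove in Appendix C.

**Proposition 5.** *There is a family of diversity functions on $D_n$, $n\ge1$, that satisfies Axioms 1–3 and can be evaluated on rational inputs to within $2^{-p}$ in time polynomial in $p$ and the input length.*

The algorithm uses semidefinite programming, and we make no claim about its speed on large datasets.

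## 5 Conclusion

We proved that monotonicity, uniqueness, and continuity are compatible by maximizing total weight minus pairwise overlap. The overlap cancels the gain from a duplicate but is too small to cancel the gain from a lightly weighted new object. Like the original examples, NetCoverage serves to establish consistency. Whether it or the measure of Proposition 5 ranks real datasets well is left for future work.

## A Properties of MultiDimVolume and IntegralMaxClique

**The need for a correction.** Consider

$$D(s)=\begin{pmatrix}0&8&2&2\\8&0&1&1\\2&1&0&s\\2&1&s&0\end{pmatrix}.$$

For $s=1$, the original $c_t$ equals $15$, $8$, $8$ on the intervals $(0,1]$, $(1,2]$, $(2,8]$. For $s=2$, it equals $16$, $6$, $8$, since the triangle $\{1,3,4\}$ displaces the edge $\{1,2\}$ on the middle interval. Thus, the integral drops from $71$ to $70$ when $s$ increases.

We now prove Proposition 3 by condensing the arguments of Mironov and Prokhorenkova. In the rest of this appendix, $c_t$ has the corrected definition and $t>0$. We set $m_k=0$ for collections with fewer than $k$ objects.

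**Monotonicity and uniqueness.** A subset containing two copies of an object contributes to neither $m_k$ nor $c_t$. So these quantities do not change when a duplicate is deleted. They also do not decrease when objects are added or distances are increased.

Let $A,B$ be as in Axiom 1 or 2, and let $S$ contain exactly one $A$-copy of each object. We choose $T\subseteq S$ containing exactly one $B$-copy of each object. For Axiom 2, take $T=S\setminus\{1\}$. For Axiom 1, such a $T$ exists because $A$-copies are $B$-copies. In that case (1) also shows that $A$ and $B$ differ on $S$.

In both cases, $B\le A$ on $T$, and either $T\ne S$ or the matrices differ on $T$. In particular, $|S|\ge2$. Hence $m_k(B)\le m_k(A)$ and $c_t(B)\le c_t(A)$. The first inequality is strict for $k=|S|$, when $m_k(A)$ is the product of all distances in $S$. The second is strict for all small $t$, when $c_t(A)$ is their sum.

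**Continuity.** Each $m_k$ is a maximum of finitely many polynomials. The integral of $c_t$ is the area of the union of the rectangles

$$\Big[0,\ \min_{i<j\in K}d_{ij}\Big]\times\Big[0,\ \sum_{i<j\in K}d_{ij}\Big],\qquad |K|\ge2.$$

There are finitely many of them, and their sides depend continuously on $D$. ∎

## B NP-hardness

Let us prove Proposition 4. Computing the clique number $\omega$ of a graph on $n$ vertices is NP-hard (Karp, 1972). For a vertex set $K$, let $e(K)$ be the number of non-adjacent pairs in $K$. Removing one vertex from each such pair leaves a clique, so

$$e(K)\ge|K|-\omega. \tag{2}$$

**MultiDimVolume.** Put adjacent vertices at distance $1$ and non-adjacent vertices at distance $1/2$. The product of distances in $K$ is $2^{-e(K)}$. Thus, $m_k=1$ for $k\le\omega$, and $m_k\le2^{\omega-k}$ for $k>\omega$ by (2). The integer part of $\sum_{k=2}^n m_k$ is therefore $\omega-1$.

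**IntegralMaxClique.** For the same distances, both versions equal $\frac12\sum_{i<j}d_{ij}+\frac12\binom\omega2$, which determines $\omega$. This is the original reduction with different constants.

**NetCoverage.** Let $\delta=1/(4n^2)$. Put adjacent vertices at distance $1/\delta$ and non-adjacent vertices at distance $\delta$. For $0<m\le1/2$, we have $m^{1+1/\delta}\le\delta$ and $0\le m-m^{1+\delta}\le\delta m\ln(1/m)\le\delta$. So $\Phi_D(w)$ differs by less than $1/8$ from

$$\sum_i w_i-\sum_{i<j\text{ non-adjacent}}\min(w_i,w_j).$$

This function is convex, so it attains its maximum at a vertex $w=\frac12\mathbf 1_K$ of the cube, where it equals $(|K|-e(K))/2$. By (2), the maximum is $\omega/2$, attained at a largest clique. Hence $\omega$ is the integer nearest to $2F(D)$. ∎

## C A Measure Computable in Polynomial Time

To prove Proposition 5, we apply the vector relaxation of Lovász (1979) and Schrijver (1979) to MultiDimVolume. For a given collection, let $C_k$ be the set of Gram matrices $Y=(y_{ij})$, $y_{ij}=\langle u_i,u_j\rangle$, with nonnegative entries, trace $k$, and sum of entries $k^2$. Define

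$$v_k(D)=\max_{Y\in C_k}\prod_{i<j}d_{ij}^{\,y_{ij}},\qquad V(D)=\sum_{k=2}^n v_k(D),$$

where $0^0=1$, and $v_k=0$ if $C_k$ is empty. Clearly, $V$ is invariant under renumbering.

**Continuity.** The function $(d,y)\mapsto d^y$ is continuous on $[0,\infty)^2$ except at the origin, where it is upper semicontinuous. Since $C_k$ is compact, the maximum is attained and $v_k$ is upper semicontinuous. For fixed $Y$, the product is continuous in $D$, so $v_k$ is also lower semicontinuous.

**Monotonicity and uniqueness.** The value $v_k$ does not decrease when distances are increased or an object is added (give it the zero vector). It also does not change when a duplicate is deleted. Indeed, if $d_{12}=0$ and the product is positive, then $u_1\perp u_2$. Merging these two vectors into $u_1+u_2$ preserves the constraints and, by (1), the product.

For a collection of $r$ objects, the constraints give $\sum_{i<j}\|u_i-u_j\|^2=k(r-k)$. So $C_k$ is empty for $k>r$, and $C_r$ contains only the all-ones matrix. Thus, $v_k=m_k$ for $k\ge r$. Passing to the sets $S$ and $T$ of Appendix A, we get $v_k(B)\le v_k(A)$ for all $k$, with strict inequality for $k=|S|$.

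**Complexity.** We use the following result (Grötschel et al., 1988, Section 4.3). Suppose a compact convex set is given by a membership oracle, together with an inner and an outer ball having rational centers and radii. Then the maximum of a rational linear function over the set can be approximated to within $2^{-q}$ in oracle time polynomial in $q$ and the length of the data.

Delete duplicates, leaving $r$ objects. The terms with $k\ge r$ are explicit. For $2\le k<r$, the number $\ln v_k$ is the maximum of the linear function $\sum_{i<j}y_{ij}\ln d_{ij}$ over $C_k$. Membership of a rational matrix in $C_k$ can be tested in polynomial time by Gaussian elimination.

The matrix with diagonal entries $k/r$ and off-diagonal entries $k(k-1)/(r(r-1))$ lies in $C_k$. Its entries are at least $r^{-2}$, and its eigenvalues are at least $r^{-1}$. Use the two linear constraints to eliminate $y_{11}$ and $y_{12}$, and take the other $y_{ij}$ with $i\le j$ as coordinates. Then $C_k$ contains the ball of radius $r^{-4}$ around this matrix and lies in the concentric ball of radius $r^2$. So the quoted result applies once the logarithms are rounded.

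Rounding each logarithm to within $\eta$ changes the maximum by at most $k^2\eta$. Also, $|\ln v_k|\le k^2\max_{i<j}|\ln d_{ij}|$ is polynomial in the input length. Hence polynomially many bits of $\ln v_k$ determine $v_k$ to within $2^{-p}/n$, and summing over $k$ gives $V$ to within $2^{-p}$. ∎
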